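\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\floatname{algorithm}{Method}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\ubOPT}{\overline{\texttt{OPT}}}
\newcommand{\Cover}{\textsc{Cover}}
\newcommand{\Prefix}{\textsc{Prefix}}
\newcommand{\Dual}{\textsc{Dual}}

\title{A Short Proof of the Instance Specific Bound\\ for Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To judge a solution to a hard maximization problem on a given instance, one needs an upper bound on the optimum that is cheap to compute. For monotone submodular maximization under a cardinality constraint, Balkanski, Qian, and Singer gave such a bound and derived its validity from a dual covering problem.

We prove their theorem with one chain of three inequalities. Their bound is a max--min recurrence, and deleting the last element of an optimal solution shows that the optimal values stay below it. The proof has no dual problem, no auxiliary lemma, and no case distinction. We also show that the recurrence is the best bound obtainable from the function values it reads.
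\end{abstract}

\section{Introduction}

The greedy algorithm achieves a $1-1/e$ approximation for maximizing a monotone submodular function under a cardinality constraint \cite{NWF78}, and polynomially many value queries cannot guarantee more \cite{NW78}. On real data, greedy usually does far better. Balkanski, Qian, and Singer \cite{BQS21} made this measurable with a method, \Dual, that computes an upper bound on the optimum of each instance. In their experiments it often certifies a ratio above $0.95$.

The core of the method is a loop that reads only singleton values and the values of prefixes of a sorted list. Its original analysis is indirect: it lower bounds a minimization problem and then converts the result back.

\begin{center}
\emph{Can the validity of the bound be read directly off the loop that computes it?}
\end{center}

\paragraph{Our contribution.} We show that it can. The proof of Theorem~\ref{thm:prefix} is an induction whose step uses monotonicity once and submodularity once. The validity of \Dual\ (Theorem~\ref{thm:dual}) follows in one line. These are Theorems~2 and~3 of \cite{BQS21}, for the same methods and with no extra assumption. The remaining material is not needed for either proof: Section~\ref{sec:coverage} is a warm-up, and the appendix covers running time and tightness.

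\subsection{Technical overview}

Sort the elements by decreasing singleton value and let $A_i=\{a_1,\dots,a_i\}$. A set whose last element is $a_i$ lies inside $A_i$, so it is worth at most $f(A_i)$. It is also worth at most $f(a_i)$ more than a set with one element fewer. We do not know $i$ for the optimal set, so we take the smaller of these two estimates and maximize over $i$. This is exactly one iteration of the method.

It is important to compare running totals, because individual increments are not comparable. Consider the coverage function of three sets of sizes $10,10,8$, where the first two share $5$ points and the third is disjoint from both. Adding the sets in order gains $10,5,8$, while the increments of the method are $10,8,5$. The third increment is too small, but the totals $10,18,23$ dominate $10,15,23$.

\subsection{Related work}

\paragraph{The original analysis.} The methods and their guarantees are due to \cite{BQS21}. The proof there introduces a dual objective, valid partitions of a real number, witnesses for these partitions, and a lower bound on the dual objective. It then combines four lemmas (Lemmas~4--7) with a duality argument. The two estimates above are implicit in their Lemma~5. We apply them directly to the output of the method, so none of the intermediate objects is needed.

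\paragraph{Direct proofs.} The closest work is by Chakrabarty and Cote \cite[Appendix~C]{CC23}. They give a self-contained proof of the bound and show that it holds for subadditive functions. Priority for a direct proof and for that extension is theirs. We had access to the claims of that appendix but not to the text of its proof. We therefore cannot compare the two proofs line by line, and they may share their central step.

\paragraph{Knapsack constraints.} Zhang, Tang, and Tang \cite[Section~3.2]{ZTT26} state the two estimates explicitly when explaining the method of \cite{BQS21}, and use them to build a bound for knapsack constraints. Their analysis also goes through valid partitions, and it proves maximality by contradiction in two cases. Their bound allows fractional elements, so its validity does not imply the theorem proved here. In the example above, with unit costs, budget $2$, and empty base set, their bound $\Lambda^2$ is $19$ while the bound studied here is $18$.

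\subsection{Preliminaries}

Let $N$ be a set of $n\ge1$ elements and let $k\ge1$. For $f:2^N\to\mathbb R$, write $f(a)$ for $f(\{a\})$ and $f_S(T)=f(S\cup T)-f(S)$. The function is \emph{monotone} if $f(S)\le f(T)$ whenever $S\subseteq T$. It is \emph{submodular} if $f_S(a)\ge f_T(a)$ whenever $S\subseteq T$ and $a\notin T$. Throughout, $f$ is monotone and submodular with $f(\emptyset)=0$.\footnote{Theorem~\ref{thm:prefix} extends to $f(\emptyset)>0$. Resetting $f(\emptyset)$ to $0$ preserves both properties and changes neither the optimum nor the output of the method. Theorem~\ref{thm:dual} needs no normalization, since $f_S(\emptyset)=0$ always.} Comparing the marginal contributions of $a$ to $\emptyset$ and to $S\setminus a$ gives
\begin{equation}\label{eq:sub}
f(S)\le f(S\setminus a)+f(a)\qquad\text{for all }a\in S.
\end{equation}
Let $\OPT_j=\max_{|S|\le j}f(S)$. For $j\ge1$, monotonicity ensures that a nonempty set attains this maximum.

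\section{Warm-up: Instance Specific Bounds for Max-Coverage}\label{sec:coverage}

Suppose each $a\in N$ covers a set of points and $f(S)$ counts the points covered by $S$. We assume that there are $m\ge1$ points, each covered by some element. For a point $b$, let $d(b)$ be the largest $f(a)$ over elements $a$ that cover $b$.

\begin{algorithm}[H]
\caption{\Cover\ (Method~2 of \cite{BQS21})}
\begin{algorithmic}
\STATE \textbf{input} coverage function $f$, constraint $k$
\STATE sort the points so that $d(b_1)\ge\dots\ge d(b_m)$, and set $t_0\leftarrow0$
\STATE \textbf{for} $j=1$ to $k$ \textbf{do}
\STATE \qquad $t_j\leftarrow\max\{t\in[m]: t\le t_{j-1}+d(b_t)\}$
\STATE \textbf{return} $t_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cover}
For every coverage function, \Cover\ returns $t_k\ge\OPT_k$.
\end{theorem}
\begin{proof}
We show $\OPT_j\le t_j$ by induction, the case $j=0$ being trivial. An optimal set for constraint $j\ge1$ covers $t=\OPT_j$ points, so one of its elements $a$ covers a point $b_s$ with $s\ge t$. Then $f(a)\le d(b_s)\le d(b_t)$. Deleting $a$ gives $t\le\OPT_{j-1}+f(a)\le t_{j-1}+d(b_t)$, and hence $t\le t_j$.
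\end{proof}

This also gives Theorem~1 of \cite{BQS21}, which says that the first $t$ with $\sum_{s\le t}1/d(b_s)>k$ exceeds $\OPT_k$. Each block $t_{j-1}<s\le t_j$ contributes at most $(t_j-t_{j-1})/d(b_{t_j})\le1$ to the sum, so such a $t$ exceeds $t_k$.

\section{Instance Specific Bounds for Submodular Maximization}\label{sec:submodular}

For general $f$, we sort the elements in place of the points. Ties are broken arbitrarily.

\begin{algorithm}[H]
\caption{\Prefix\ (Method~3 of \cite{BQS21})}
\begin{algorithmic}
\STATE \textbf{input} function $f$, constraint $k$
\STATE sort $N$ so that $f(a_1)\ge\dots\ge f(a_n)$, and set $A_i\leftarrow\{a_1,\dots,a_i\}$ and $V_0\leftarrow0$
\STATE \textbf{for} $j=1$ to $k$ \textbf{do}
\STATE \qquad $v_j\leftarrow$ the largest $v$ such that the first $i\in[n]$ with $f(A_i)-V_{j-1}\ge v$
\STATE \qquad\qquad\ \ exists and satisfies $f(a_i)\ge v$
\STATE \qquad $V_j\leftarrow V_{j-1}+v_j$
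\STATE \textbf{return} $V_k$
\end{algorithmic}
\end{algorithm}

\paragraph{The analysis.} Since $f(a_i)$ is nonincreasing, the words ``the first $i$'' can be replaced by ``some $i$''. Thus $v_j=\max_i\min\{f(a_i),\,f(A_i)-V_{j-1}\}$, that is,
\begin{equation}\label{eq:rec}
V_j=\max_{i\in[n]}\ \min\{V_{j-1}+f(a_i),\ f(A_i)\}.
\end{equation}

\begin{theorem}\label{thm:prefix}
For every monotone submodular $f$ and every $k$, \Prefix\ returns $V_k\ge\OPT_k$.
\end{theorem}
\begin{proof}
We show $\OPT_j\le V_j$ by induction. Both sides are $0$ for $j=0$. For $j\ge1$, let $O$ be a nonempty optimal set for constraint $j$ and let $a_i$ be its last element, so that $O\subseteq A_i$. Then
\[
f(O)\ \le\ \min\{f(O\setminus a_i)+f(a_i),\ f(A_i)\}\ \le\ \min\{V_{j-1}+f(a_i),\ f(A_i)\}\ \le\ V_j .
\]
The first inequality is \eqref{eq:sub} and monotonicity, the second is the induction hypothesis, and the third is \eqref{eq:rec}.
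\end{proof}

Submodularity enters only through \eqref{eq:sub}, so the proof also covers monotone subadditive functions, as in \cite{CC23}. The sorting serves only to identify the method with \eqref{eq:rec}. The recurrence itself gives a valid bound for every ordering of $N$.

\paragraph{A version without induction.} The argument can also be carried out by splitting the solution once. List a set $O$ of size $k$ in sorted order as $o_1,\dots,o_k$. Let $j$ be the last index with $f(o_j)>v_j$, or $0$ if there is none. If $j\ge1$ and $o_j=a_i$, then $V_{j-1}+f(a_i)>V_j$, so \eqref{eq:rec} forces $f(A_i)\le V_j$. Hence
\[
f(O)\le f(\{o_1,\dots,o_j\})+\sum_{\ell>j}f(o_\ell)\le V_j+\sum_{\ell>j}v_\ell=V_k .
\]

\subsection{\Dual}

The full method runs \Prefix\ on the marginal functions of several base sets and keeps the best result. The two short deductions below follow \cite{BQS21} and are included for completeness.

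\begin{algorithm}[H]
\caption{\Dual\ (Method~4 of \cite{BQS21})}
\begin{algorithmic}
\STATE \textbf{input} function $f$, constraint $k$, collection $\mathcal S$ of subsets of $N$
\STATE $\ubOPT\leftarrow$ the minimum of $f(N)$ and the values $f(S)+\Prefix(f_S,k)$ for $S\in\mathcal S$
\STATE \textbf{return} $\ubOPT$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dual}
For every collection $\mathcal S$, \Dual\ returns $\ubOPT\ge\OPT_k$.
\end{theorem}
\begin{proof}
Let $|O|\le k$. By monotonicity, $f(O)\le f(N)$. Each $f_S$ is monotone and submodular with $f_S(\emptyset)=0$, so Theorem~\ref{thm:prefix} gives
$f(O)\le f(S)+f_S(O)\le f(S)+\Prefix(f_S,k)$.
\end{proof}

\begin{proposition}[Proposition~2 of \cite{BQS21}]
If $\mathcal S$ contains the greedy solution $G$ of size $k$, then $\frac12\ubOPT\le f(G)\le\OPT_k$.
\end{proposition}
\begin{proof}
Let $\delta=\max_a f_G(a)$. By \eqref{eq:rec}, $\Prefix(f_G,k)\le k\delta$. By submodularity, each of the $k$ greedy steps gained at least $\delta$, so $k\delta\le f(G)$. Hence $\ubOPT\le2f(G)$. The second inequality holds because $G$ is feasible.
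\end{proof}

\appendix
\section{Additional Analysis for Submodular Functions}

\subsection{Implementation of \Prefix}

In \eqref{eq:rec}, the first entry of the minimum is nonincreasing in $i$ and the second is nondecreasing. Binary search finds the first $c$ with $f(A_c)\ge V_{j-1}+f(a_c)$. The maximum is attained at $c-1$ or $c$, or at $n$ if there is no such $c$. For $k\le n$, the method therefore takes $O(n\log n)$ time, as stated in \cite{BQS21}, and at most $2n$ evaluations of $f$.

\subsection{A tight instance for \Prefix}

The two estimates in the proof of Theorem~\ref{thm:prefix} capture everything that the queried values imply about how large the optimum can be. To show this, we build a function for which the first inequality of that proof is always an equality. It is a standard object, the rank function of a polymatroid with capacities on a chain of sets. The same prefix capacities appear in a linear program of \cite{ZTT26}.

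\begin{proposition}
For every $f$ there is a monotone submodular $h$ with $h(a_i)=f(a_i)$ and $h(A_i)=f(A_i)$ for all $i$, such that $\max_{|S|\le k}h(S)=V_k$ for all $k$. Hence no valid upper bound computed from these values alone is smaller than $V_k$.
\end{proposition}
\begin{proof}
Let $A_0=\emptyset$ and $h_0=0$. Define
\[
h_i(S)=\min\{h_{i-1}(S)+f(a_i)\cdot\mathbf 1[a_i\in S],\ f(A_i)\},\qquad h=h_n .
\]
Adding a nonnegative additive function preserves monotonicity and submodularity. So does truncation: the marginal contribution of $a$ to $S$ under $\min\{g,c\}$ is $\min\{g_S(a),\max\{0,c-g(S)\}\}$, which is nonnegative and nonincreasing in $S$. Thus $h$ is monotone and submodular, and $h(\emptyset)=0$.

The value $h_i(S)$ depends only on $S\cap A_i$. It equals $h_{i-1}(S)$ when $a_i\notin S$, because $h_{i-1}(S)\le f(A_{i-1})\le f(A_i)$. Therefore
\begin{equation}\label{eq:h}
h(T\cup a_i)=\min\{h(T)+f(a_i),\ f(A_i)\}\qquad\text{for all }T\subseteq A_{i-1}.
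\end{equation}
Taking $T=\emptyset$ gives $h(a_i)=f(a_i)$. Taking $T=A_{i-1}$ gives $h(A_i)=f(A_i)$, by induction and \eqref{eq:sub}. So \Prefix\ computes the same values for $h$ as for $f$, and Theorem~\ref{thm:prefix} gives $\max_{|S|\le k}h(S)\le V_k$.

For the reverse inequality, we show by induction on $j$ that each $A_i$ contains a set $S$ with $|S|\le j$ and $h(S)\ge\min\{V_j,f(A_i)\}$. The empty set works if $j=0$ or $i=0$. Otherwise, let $q$ attain the maximum in \eqref{eq:rec} and put $p=\min\{i,q\}$. Then
\[
V_{j-1}+f(a_p)\ge V_j\qquad\text{and}\qquad f(A_p)\ge\min\{V_j,f(A_i)\}.
\]
By induction, some $T\subseteq A_{p-1}$ with $|T|\le j-1$ has $h(T)\ge\min\{V_{j-1},f(A_{p-1})\}$. Since $f(A_{p-1})+f(a_p)\ge f(A_p)$, equation \eqref{eq:h} yields
\[
h(T\cup a_p)\ge\min\{V_{j-1}+f(a_p),\ f(A_p)\}\ge\min\{V_j,f(A_i)\}.
\]
Finally, take $i=n$ and $j=k$, and note that $V_k\le f(N)$ by \eqref{eq:rec}.
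\end{proof}

\end{document}
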